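\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\nr}[1]{\|#1\|_2}
\newcommand{\op}[1]{\|#1\|_{op}}
\newcommand{\hs}[1]{\|#1\|_{HS}}
\newcommand{\inr}[1]{\langle #1\rangle}
\newcommand{\err}{\nr{\Sigma^{1/2}(\hat\beta-\beta^*)}}
\DeclareMathOperator{\Tr}{Tr}

\title{A short proof of the sharp risk bounds for the minimum $\ell_2$-norm
interpolant estimator and of their universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum $\ell_2$-norm interpolant estimator can predict well although it
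fits the noise exactly. Lecu\'e and Shang determined its risk up to constants
in the Gaussian linear model, and showed that the same upper bound holds for
heavy-tailed data. We give a short proof of these theorems. Two \emph{lower}
bounds on the design matrix turn out to be enough, so no largest eigenvalue or
condition number of the design has to be estimated. Both lower bounds come from
one lemma, proved by shifting a Gaussian measure. The Gaussian and heavy-tailed
upper bounds then have the same proof, which needs only four moments. Its only
non-elementary ingredient is Gaussian concentration.
\end{abstract}

\section{Introduction}

An estimator is said to overfit benignly when it interpolates noisy data and is
nevertheless consistent. The basic example is the minimum $\ell_2$-norm
interpolant in linear regression, whose risk is known up to constants
\cite{BLLT,TB,LS}. This note gives a simpler proof of the main results of
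Lecu\'e and Shang \cite{LS}. We quote them with the numbering of the arXiv
version.

\subsection{The linear model and the minimum $\ell_2$-norm interpolant}
\label{sec:model}

Fix $K\ge3$. Call a random vector \emph{regular} if its coordinates are
independent and centered, with variance one and fourth moments at most $K$. We
observe $y=\X\beta^*+\xi\in\R^N$. The rows of $\X$ are $X_i=\Sigma^{1/2}Z_i$,
where $Z_1,\dots,Z_N$ are i.i.d.\ regular vectors in $\R^p$. The noise $\xi$ is
$\sigma_\xi$ times a regular vector independent of $\X$. In the \emph{Gaussian
case} these regular vectors are standard Gaussian and $K=3$.

The estimator is $\hat\beta=\X^+y$, where $\X^+$ is the pseudo-inverse. On all
the events used below $\X$ has rank $N$. Then $\X^+=\X^\top(\X\X^\top)^{-1}$,
and $\hat\beta$ is the solution of $\X\beta=y$ of least Euclidean norm. Its
excess risk is $\err^2$.

\subsection{Organization of the paper}

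Section~\ref{sec:geom} proves the two properties of the design, and
Section~\ref{sec:approach} shows how they control the error.
Sections~\ref{sec:upper} and~\ref{sec:lower} state the general upper and lower
bounds. Appendices~\ref{app:upper} and~\ref{app:lower} prove them, which
completes the proof of the two main theorems. Section~\ref{sec:dep} and
Appendix~\ref{app:dep} treat a variant with dependent coordinates and are not
used elsewhere.

\subsection{Notation}

The eigenvalues of $\Sigma$ are $\sigma_1\ge\dots\ge\sigma_p>0$, with
orthonormal eigenvectors $\varphi_j$. For $J\subset[p]$, let $P_J$ be the
orthogonal projection onto $\mathrm{span}(\varphi_j:j\in J)$, and put
$\beta_J=P_J\beta$, $\Sigma_J=\Sigma P_J$ and $\X_J=\X P_J$. We write $1{:}k$
and $k{+}1{:}p$ for $[k]$ and its complement. The operator and Hilbert--Schmidt
norms are $\op\cdot$ and $\hs\cdot$, and $g$ is a standard Gaussian vector
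independent of everything else.

The positive constants $c,C$ depend only on $K$ and may change from line to
line. Two constants are fixed throughout: $a=(64K)^{-2}$ and $\kappa=2^{-15}a$.
Failure probabilities are expressed through
\[
\varepsilon(t)=e^{-t/2},\quad \delta_N=Ce^{-cN}\quad\text{in the Gaussian case},
\qquad
\varepsilon(t)=\frac K{4t},\quad \delta_N=\frac CN\quad\text{in general}.
\]
We write the proofs for finite $p$; see the end of Appendix~\ref{app:upper} for
$p=\infty$.

\subsection{Earlier results and their proofs}

Bartlett, Long, Lugosi and Tsigler \cite{BLLT} introduced the index
\[
k^*_b=\min\{k\ge0:\Tr(\Sigma_{k+1:p})\ge bN\sigma_{k+1}\}
\]
and found the order of the variance of $\hat\beta$. Tsigler and Bartlett
\cite{TB} found the sharp bound on its bias. With $k=k^*_b$ and
$\lambda=\Tr(\Sigma_{k+1:p})/N$, the resulting rate is
\[
r^*=\max\Big\{\sigma_\xi\sqrt{\frac kN},\ \
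\sigma_\xi\frac{\sqrt{\Tr(\Sigma_{k+1:p}^2)}}{\lambda\sqrt N},\ \
\nr{\Sigma^{1/2}\beta^*_{k+1:p}},\ \
\lambda\nr{\Sigma^{-1/2}\beta^*_{1:k}}\Big\}.
\]
Lecu\'e and Shang \cite{LS} proved this rate with exponential probability,
matched it from below for every $\beta^*$, and extended the upper bound to
heavy tails.

The proofs of the sharp upper bound in \cite{TB,LS} study $\hat\beta_{1:k}$ and
$\hat\beta_{k+1:p}$ separately. The first uses matrix identities, and the
second a localized analysis of a ridge-type problem. Both need five spectral
estimates: the two extreme singular values of $\X_{k+1:p}$, the two extreme
singular values of $\X\Sigma^{-1/2}$ on the top $k$ eigenvectors, and
$\op{\X\Sigma_{k+1:p}^{1/2}}$. Under heavy tails the three upper estimates are
the hard ones. To get them, \cite{LS} proves an anisotropic Dvoretzky--Milman
theorem following \cite{BM}, and invokes Tikhomirov's theorem on sample
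covariance matrices \cite{Tik}.

Later work keeps this structure. The bounds of Barzilai and Shamir \cite{BS}
involve a condition number, and \cite{GLS,ALSS} rest on theorems of
Dvoretzky--Milman type. The recent paper \cite{ALSS} treats $\ell_q$-norms for
$1<q<\infty$. For $q=2$ it covers diagonal $\Sigma$ and independent coordinates
with $4+\epsilon$ moments.

\subsection{Our contribution}

\begin{itemize}
\item We split the signal but not the estimator. In place of the five spectral
estimates we use the two one-sided inequalities \eqref{eq:gram} and
\eqref{eq:cov} below. Such inequalities have been applied to interpolation
before \cite{CL,KZSS,ZKSS}, as have small-ball estimates \cite{Sh}. Their direct
use bounds the bias by $C\sqrt\lambda\nr{\beta^*}$. We reach the sharp rate by
using the same bound on both sides of the projection onto $\ker\X$, much as one
treats source conditions in ridge regression \cite{CDV}.

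\item We obtain both inequalities from Lemma~\ref{lem:shift}, applied once to
the design and once to its transpose. This lemma is a bare form of the
PAC-Bayesian smoothing argument of \cite{AC,Ol,Mo}. Livshyts \cite{Li} obtains
a similar Hilbert--Schmidt error term by random rounding. The main theorems thus
need no net, chaining, Gaussian comparison or theorem on random matrices.

\item We read the lower bounds for the bias and for the variance from one
formula for a coordinate of $\hat\beta$. Leaving out one column goes back to
\cite{BLLT,TB}, and the use of symmetry to \cite{RMR,Zou,LS}.
\end{itemize}

\subsection{The main result in the Gaussian case}

\begin{Theorem}\label{th:gauss}
In the Gaussian case, let $b\ge2/\kappa$ and assume that $k^*_b\le\kappa N$.
With probability at least $1-C\exp(-ck^*_b)$ we have $\err\le Cr^*$. Moreover,
$\E\err\ge cr^*/b$.
\end{Theorem}

This is \cite[Theorem~3]{LS}, without its assumption
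$\sigma_1N\gtrsim\Tr(\Sigma_{k^*_b+1:p})$. The statements of \cite{LS} involve
small unspecified constants $\kappa_{DM},\kappa_{iso},\kappa_{RIP}$, which we
fix in $(0,\kappa]$. There $b=4/\kappa_{DM}$, and the condition
$k^*_b\lesssim N$ stands for $k^*_b\le\kappa_{iso}N$.

\subsection{The main result in the heavy-tailed case}

\begin{Theorem}\label{th:heavy}
In the model of Section~\ref{sec:model}, let $b\ge2/\kappa$ and assume that
$1\le k^*_b\le cN$. With probability at least $1-1/k^*_b$ we have
$\err\le Cr^*$.
\end{Theorem}

This contains \cite[Theorem~4]{LS}. That theorem assumes symmetry, moment
equivalence up to order $R\log N$ for the design and more than four moments for
the noise, and its probability bound is smaller than $1-1/k^*_b$. It is void
when $k^*_b=0$. Otherwise $N\ge1/\kappa_{iso}$, so its hypotheses include
fourth moments once $\kappa_{iso}\le e^{-4/R}$.

\section{Two one-sided geometrical properties of the design matrix}
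\label{sec:geom}

\subsection{Estimates for one vector}

We use Gaussian concentration \cite[Theorem~5.6]{BLM}: if $F$ is $1$-Lipschitz
and $s\ge0$, then $\PP(F(g)-\E F(g)\ge s)\le e^{-s^2/2}$.

Let $w$ be regular. For a unit vector $u$ we have
$\E\inr{u,w}^4=3+\sum_ju_j^4(\E w_j^4-3)\le K$. For a matrix $A$ and $t>0$,
\begin{equation}\label{eq:quad}
\PP\big(\nr{Aw}>\hs A+\sqrt t\,\op A\big)\le\varepsilon(t).
\end{equation}
Indeed, $\E\nr{Aw}^2=\hs A^2$, so concentration gives the Gaussian case. The
general case is Chebyshev's inequality, since
$\mathrm{Var}\nr{Aw}^2\le K\hs{A^\top A}^2\le K\op A^2\hs A^2$.

Apply \eqref{eq:quad} with $t=N$, $w=(Z_1,\dots,Z_N)$ and $A$ block diagonal
with $N$ blocks $W^\top\Sigma^{1/2}$. For each fixed matrix $W$ with $p$ rows,
this gives
\begin{equation}\label{eq:hs}
\hs{\X W}\le2\sqrt N\,\hs{\Sigma^{1/2}W}
\end{equation}
outside an event of probability at most $\delta_N$. By Markov's inequality,
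that event also has probability at most $1/4$.

The next small-ball estimate is of a known type; see Rudelson and Vershynin
\cite{RV}. We include a proof.

\begin{Lemma}\label{lem:small}
If $w$ is regular and $A\ne0$, then
$\PP(\nr{Aw}<\hs A/16)\le2\exp(-2a\hs A^2/\op A^2)$.
\end{Lemma}

\begin{proof}
Assume that $\op A=1$, and put $r=\hs A^2$, $s=1/(2K)$ and
$h(x)=\min\{|x|,(2-|x|)_+\}$. For $|x|\le1/K$, the characteristic function
$\chi_j$ of $w_j$ satisfies $|\chi_j(x)|\le1-x^2/2+K|x|^3/6\le e^{-x^2/4}$.
Hence $|\chi_j(sx)|\le e^{-s^2h(x)^2/4}$ for every real $x$. If $A_j$ denotes
the $j$-th column of $A$, then
\[
\E e^{-s^2\nr{Aw}^2/2}=\E e^{is\inr{g,Aw}}=\E\prod_j\chi_j(s\inr{A_j,g})
\le\E e^{-s^2F(g)^2/4},\qquad F(g)=\nr{(h(\inr{A_j,g}))_j}.
\]
The function $F$ is $1$-Lipschitz. Since $\nr{A_j}\le1$, we have
$\E h(\inr{A_j,g})\ge\nr{A_j}\,\E[|g_1|\mathbf 1_{|g_1|\le1}]\ge\nr{A_j}/4$, so
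$\E F(g)\ge\sqrt r/4$ by Jensen's inequality. By concentration,
$F(g)\ge\sqrt r/8$ outside an event of probability at most $e^{-r/128}$. The
expectation above is therefore at most
$e^{-r/128}+e^{-s^2r/256}\le2e^{-s^2r/256}$. Markov's inequality gives
$\PP(\nr{Aw}^2<r/256)\le2e^{-s^2r/512}=2e^{-2ar}$.
\end{proof}

\subsection{From one vector to all vectors}

\begin{Lemma}\label{lem:shift}
Let $M$ be a random matrix and $B$ a fixed matrix, both with $n$ columns, and
let $m>0$. Assume that $\PP(\nr{Mv}<\nr{Bv})\le2e^{-2m}$ for each $v\in\R^n$.
Then, with probability at least $1-32e^{-m}$,
\[
\nr{Bv}\le\nr{Mv}+\frac{2\hs M}{\sqrt m}\,\nr v\qquad\text{for all }v\in\R^n.
\]
\end{Lemma}

\begin{proof}
Let $S=\{v:\nr{Mv}<\nr{Bv}\}$ and let $\gamma$ be the standard Gaussian measure
on $\R^n$. By Fubini's theorem $\E\gamma(S)\le2e^{-2m}$. Hence
$\gamma(S)<e^{-m}/16$ with probability at least $1-32e^{-m}$. Fix such an $M$,
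and suppose that the conclusion fails at $v$. By homogeneity we may take
$\nr v^2=m$, so that $\nr{Mv}+2\hs M<\nr{Bv}$.

One of the two numbers $\nr{B(v\pm g)}$ is at least $\nr{Bv}$, so
$\nr{B(v+g)}\ge\nr{Bv}$ with probability at least $1/2$. Also
$\nr{Mg}\le2\hs M$ with probability at least $3/4$. When both hold, $v+g\in S$.
The Cauchy--Schwarz inequality now gives the contradiction
\[
\tfrac14\le\PP_g(v+g\in S)=\int_Se^{\inr{v,x}-m/2}\,d\gamma(x)
\le\sqrt{\gamma(S)\,e^m}<\tfrac14.\qedhere
\]
\end{proof}

\subsection{The two properties}

Given $J\subsetneq[p]$, put
\[
\lambda=\frac{\Tr(\Sigma_{J^c})}N,\qquad
d=\sum_{j\in J}\min\Big(\frac{\sigma_j}\lambda,1\Big).
\]
We call $J$ \emph{admissible} if $\op{\Sigma_{J^c}}\le\kappa\lambda$ and
$d\le\kappa N$. In particular, $J=[k^*_b]$ is admissible when $b\ge1/\kappa$
and $k^*_b\le\kappa N$.

\begin{Proposition}\label{prop:geom}
(i) If $\op{\Sigma_{J^c}}\le\kappa\lambda$, then with probability at least
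$\max(1-\delta_N,2/3)$,
\begin{equation}\label{eq:gram}
\X\X^\top\succeq\X_{J^c}\X_{J^c}^\top\succeq cN\lambda\,I_N .
\end{equation}
(ii) If $J$ is admissible, then with probability at least $1-\delta_N$,
\begin{equation}\label{eq:cov}
\nr{\Sigma^{1/2}v}\le C\Big(\frac{\nr{\X v}}{\sqrt N}+\sqrt\lambda\,\nr v\Big)
\qquad\text{for all }v\in\R^p.
\end{equation}
\end{Proposition}

\begin{proof}
(i) For a unit vector $u\in\R^N$ we have $\X_{J^c}^\top u=\Sigma_{J^c}^{1/2}w$,
where $w=\sum_iu_iZ_i$ is regular. By Lemma~\ref{lem:small} with
$A=\Sigma_{J^c}^{1/2}$, we may apply Lemma~\ref{lem:shift} with
\[
M=\X_{J^c}^\top,\qquad B=\sqrt{N\lambda}\,I_N/16,\qquad m=aN/\kappa=2^{15}N.
\]
By \eqref{eq:hs}, $\hs M\le2N\sqrt\lambda$, and so
$2\hs M/\sqrt m\le\sqrt{N\lambda}/32$. Thus
$\nr{Mu}\ge\sqrt{N\lambda}\,\nr u/32$ for all $u$. The failure probability is
at most $32e^{-m}+\min(\delta_N,1/4)$.

(ii) For $v\ne0$ the vector $\X v/\nr{\Sigma^{1/2}v}$ is regular. Let
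$W=(\Sigma+\kappa^{-1}\lambda I_p)^{-1/2}$. By Lemma~\ref{lem:small} with
$A=I_N$, we may apply Lemma~\ref{lem:shift} with
\[
M=\X W/\sqrt N,\qquad B=\Sigma^{1/2}W/16,\qquad m=aN.
\]
We have $\hs{\Sigma^{1/2}W}^2=\sum_j\sigma_j/(\sigma_j+\lambda/\kappa)
\le d+\kappa N\le2\kappa N$. Hence \eqref{eq:hs} gives
$2\hs M/\sqrt m\le4\sqrt{2\kappa/a}=1/32$. At the point $W^{-1}v$, the lemma
yields
\[
\tfrac1{16}\nr{\Sigma^{1/2}v}\le\frac{\nr{\X v}}{\sqrt N}
+\tfrac1{32}\Big(\nr{\Sigma^{1/2}v}+\sqrt{\lambda/\kappa}\,\nr v\Big),
\]
and \eqref{eq:cov} follows.
\end{proof}

\section{The approach: two operator norms control the error}
\label{sec:approach}

Let $D=\Sigma^{1/2}\X^+$, and let $\Pi=I_p-\X^+\X$ be the orthogonal projection
onto $\ker\X$. Then $\hat\beta-\beta^*=\X^+\xi-\Pi\beta^*$. Writing
$\beta^*=\beta^*_H+\beta^*_{H^c}$ for any $H\subset[p]$, we get
\begin{equation}\label{eq:id}
\Sigma^{1/2}(\hat\beta-\beta^*)
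=D\xi-(\Sigma^{1/2}\Pi\Sigma^{1/2})\,\Sigma^{-1/2}\beta^*_H
-\Sigma^{1/2}\beta^*_{H^c}+D\X\beta^*_{H^c}.
\end{equation}
The following deterministic statement bounds the two operators in this
identity. We put $\theta=\min(1,\sqrt{\sigma_1/\lambda})$; for the main
theorems it is enough to know that $\theta\le1$.

\begin{Proposition}\label{prop:det}
If \eqref{eq:gram} and \eqref{eq:cov} hold, then
\[
\op D\le\frac{C\theta}{\sqrt N},\qquad
\op{\Sigma^{1/2}\Pi\Sigma^{1/2}}\le C\lambda,\qquad
\hs D\le C\sqrt{\frac{|H|}N}+\frac{C\,\hs{\X\Sigma_{H^c}^{1/2}}}{N\lambda}.
\]
\end{Proposition}

\begin{proof}
By \eqref{eq:gram}, $\op{\X^+}\le C/\sqrt{N\lambda}$, so
$\op D\le C\sqrt{\sigma_1/(N\lambda)}$. Taking $v=\X^+u$ in \eqref{eq:cov}, for
which $\X v=u$, also gives $\op D\le C/\sqrt N$.

Taking $v\in\ker\X$ in \eqref{eq:cov} gives
$\op{\Sigma^{1/2}\Pi}\le C\sqrt\lambda$. Since $\Pi$ is an orthogonal
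projection, $\op{\Sigma^{1/2}\Pi\Sigma^{1/2}}=\op{\Sigma^{1/2}\Pi}^2\le
C\lambda$.

Finally, $D=P_HD+\Sigma_{H^c}^{1/2}\X^\top(\X\X^\top)^{-1}$. The first term has
rank at most $|H|$, so its Hilbert--Schmidt norm is at most
$\sqrt{|H|}\,\op D$. For the second, use \eqref{eq:gram}.
\end{proof}

\section{Main estimation results for any decomposition of the features space}
\label{sec:upper}

\begin{Theorem}\label{th:upper}
Let $J$ be admissible, $H\subset[p]$ and $t>0$. With probability at least
$1-\delta_N-\varepsilon(t)$,
\[
\err\le(1+C\theta)\nr{\Sigma^{1/2}\beta^*_{H^c}}
+C\lambda\nr{\Sigma^{-1/2}\beta^*_H}
+C\sigma_\xi\sqrt{\frac{|H|+t+\Tr(\Sigma_{H^c}^2)/\lambda^2}N}.
\]
\end{Theorem}

The choice $H=J=[k^*_b]$ gives the upper bounds of Theorems~\ref{th:gauss}
and~\ref{th:heavy}. Another choice gives Theorems~7, 8 and~9 of \cite{LS}, with
no distinction between $|J|\lesssim N$ and $|J|\gtrsim N$. To state them, let
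$\ell(T)=\E\sup_{x\in T}\inr{g,x}$, let $B_2^p$ be the Euclidean unit ball, and
put
\begin{gather*}
\tau=\kappa_{DM}\,\ell(\Sigma_{J^c}^{1/2}B_2^p)^2/N,\qquad
J_1=\{j\in J:\sigma_j\ge\tau\},\qquad J_2=J\setminus J_1,\\
R_N=\inf\{R>0:\ell(\Sigma_J^{1/2}B_2^p\cap RB_2^p)\le\kappa_{RIP}R\sqrt N\}.
\end{gather*}
Let $\Sigma\vee\tau$ be the matrix obtained from $\Sigma$ by replacing each
eigenvalue $\sigma_j$ by $\max(\sigma_j,\tau)$.

\begin{Corollary}\label{cor}
In the Gaussian case, let $J\subsetneq[p]$ satisfy $\op{\Sigma_{J^c}}\le\tau$,
and assume that $|J|\le\kappa_{iso}N$ or $R_N\le\sqrt\tau$. Put
$t=|J_1|+\Tr(\Sigma_{J_2})/\lambda$. With probability at least $1-Ce^{-ct}$,
\[
\err\le(1+C\theta)\nr{\Sigma^{1/2}\beta^*_{J^c}}
+C\lambda\nr{(\Sigma\vee\tau)^{-1/2}\beta^*_J}
+C\sigma_\xi\sqrt{\frac{t+\Tr(\Sigma_{J^c}^2)/\lambda^2}N}.
\]
\end{Corollary}

The assumption $\op{\Sigma_{J^c}}\le\tau$ is the condition on the Dvoretzky
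dimension in \cite{LS}. Case~(i) of the three theorems is the case
$J_1=\emptyset$, in which the middle term is of order
$\sqrt\lambda\nr{\beta^*_J}$. Case~(ii) follows on bounding $\theta$ by $1$.

\section{Lower bound on the prediction risk of $\hat\beta$}\label{sec:lower}

\begin{Theorem}\label{th:lower}
In the Gaussian case, if $b\ge2/\kappa$ and $k^*_b\le N/4$, then
$\E\err\ge cr^*/b$.
\end{Theorem}

This gives the second half of Theorem~\ref{th:gauss}. By Jensen's inequality it
also gives \cite[Theorem~10]{LS}, which bounds the second moment from below by
$c(r^*/b)^2$.

\section{The heavy-tailed case with dependent coordinates}\label{sec:dep}

In \cite[Theorem~11]{LS}, independence of the coordinates is replaced by a
thin-shell condition. Only \eqref{eq:gram} then needs a substantially different
proof.

\begin{Theorem}\label{th:dep}
Keep the assumptions on the noise. Let the rows $X_i$ be i.i.d.\ and centered
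with covariance $\Sigma$, and assume that
$\|\inr{X_1,v}\|_{L_{32}}\le L\nr{\Sigma^{1/2}v}$ for all $v$. There are
$c,C>0$, depending only on $K$ and $L$, with the following property. Let
$b\ge C$ and $1\le k=k^*_b\le cN$, and assume that with probability at least
$1-\eta$,
\[
\tfrac12\Tr(\Sigma_{k+1:p})\le\nr{P_{k+1:p}X_i}^2\le\tfrac32\Tr(\Sigma_{k+1:p})
\qquad\text{for all }i\in[N].
\]
Then $\err\le Cr^*$ with probability at least $1-\eta-1/k$.
\end{Theorem}

This contains \cite[Theorem~11]{LS}, by the remarks after
Theorem~\ref{th:heavy} with $32$ moments in place of four.

\section{Conclusion}

The sharp upper bound on the risk of $\hat\beta$ follows from the two lower
bounds \eqref{eq:gram} and \eqref{eq:cov}. The only upper bounds it needs on
the design are the Hilbert--Schmidt estimates \eqref{eq:hs}, which are laws of
large numbers for real random variables. This accounts for the universality of
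the rate: heavy tails can inflate the largest singular values of the design,
but those play no part in the argument.

\appendix

\section{Proof of Theorem~\ref{th:upper} and of its consequences}
\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Use Proposition~\ref{prop:geom}, then \eqref{eq:hs} for $W=\beta^*_{H^c}$ and
for $W=\Sigma_{H^c}^{1/2}$, and then \eqref{eq:quad} conditionally on $\X$.
With probability at least $1-\delta_N-\varepsilon(t)$ we have \eqref{eq:gram},
\eqref{eq:cov} and
\begin{gather*}
\nr{\X\beta^*_{H^c}}\le2\sqrt N\,\nr{\Sigma^{1/2}\beta^*_{H^c}},\qquad
\hs{\X\Sigma_{H^c}^{1/2}}\le2\sqrt{N\Tr(\Sigma_{H^c}^2)},\\
\nr{D\xi}\le\sigma_\xi\big(\hs D+\sqrt t\,\op D\big).
\end{gather*}
Insert these bounds and Proposition~\ref{prop:det} into \eqref{eq:id}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{th:gauss}
and~\ref{th:heavy}]
Let $k=k^*_b$. We may assume that $k\ge1$, since otherwise there is nothing to
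prove. Take $H=J=[k]$ and $t=Kk$ in Theorem~\ref{th:upper}. The bound is then
at most $Cr^*$. In the Gaussian case the failure probability is at most
$Ce^{-cN}+e^{-3k/2}\le Ce^{-ck}$. In general it is at most $C/N+1/(4k)$, which
is at most $1/k$ when $k/N$ is small enough.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Jensen's inequality, an ellipsoid $T$ with semi-axes $s_j$ satisfies
$\frac12\sum s_j^2\le\ell(T)^2\le\sum s_j^2$. Thus
$\kappa_{DM}\lambda/2\le\tau\le\kappa\lambda$.

If $|J|\le\kappa_{iso}N$, then $d\le\kappa N$. If $R_N\le\sqrt\tau$, then
$R_N<\sqrt\lambda$. The sets $R^{-1}\Sigma_J^{1/2}B_2^p\cap B_2^p$ decrease
with $R$, so
$\ell(\lambda^{-1/2}\Sigma_J^{1/2}B_2^p\cap B_2^p)\le\kappa_{RIP}\sqrt N$. This
last set contains the ellipsoid with semi-axes
$\min(\sqrt{\sigma_j/\lambda},1)$, $j\in J$. Hence
$d\le2\kappa_{RIP}^2N\le\kappa N$. In both cases $J$ is admissible.

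If $t=0$ there is nothing to prove. Otherwise apply Theorem~\ref{th:upper} with
$H=J_1$. Since $t\le Cd\le CN$, the failure probability is at most $Ce^{-ct}$.
It remains to note that $|J_1|\le t$, and that $\sigma_j<\tau\le\lambda$ for
$j\in J_2$, so that
\[
\Tr(\Sigma_{J_2}^2)/\lambda^2\le t\qquad\text{and}\qquad
\nr{\Sigma^{1/2}\beta^*_{J_2}}\le\lambda\tau^{-1/2}\nr{\beta^*_{J_2}}.\qedhere
\]
\end{proof}

\paragraph{The case $p=\infty$.}
Let $\Tr\Sigma<\infty$ and $\beta^*\in\ell_2$, and take $H$ finite.
Inequality \eqref{eq:quad} and Lemma~\ref{lem:small} extend to Hilbert--Schmidt
operators by truncation. Lemma~\ref{lem:shift} extends to $\ell_2$: apply it on
increasing finite-dimensional subspaces, keeping the full norm $\hs M$ in the
conclusion, and intersect the resulting decreasing events. The other arguments
are unchanged.

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

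Let $k=k^*_b$ and $\lambda=\Tr(\Sigma_{k+1:p})/N$, and take coordinates in the
basis $(\varphi_j)$. The columns of $\X$ are $x_j=\sqrt{\sigma_j}\,z_j$, where
the $z_j$ are independent standard Gaussian vectors in $\R^N$. Fix $j$, and put
\[
G=\sum_{i\ne j}x_ix_i^\top,\qquad q=x_j^\top G^{-1}x_j,\qquad
\zeta=\sum_{i\ne j}\beta^*_ix_i .
\]
The matrix $G$ is almost surely invertible, because $p\ge bN\ge N+1$. The
Sherman--Morrison formula gives $\hat\beta_j=x_j^\top G^{-1}y/(1+q)$, that is,
\[
\hat\beta_j-\beta^*_j
=\frac{-\beta^*_j+x_j^\top G^{-1}\zeta+x_j^\top G^{-1}\xi}{1+q}.
\]
The joint law of $(\X,\xi)$ is invariant under $x_j\mapsto-x_j$ and under
$\xi\mapsto-\xi$. Use each symmetry together with $|s+t|+|s-t|\ge2|s|$. Since
$\nr{G^{-1}x_j}\ge q/\nr{x_j}$, we obtain
\begin{equation}\label{eq:coord}
\E|\hat\beta_j-\beta^*_j|\ge\E\frac{|\beta^*_j|}{1+q},\qquad
\E|\hat\beta_j-\beta^*_j|\ge\E\frac{|x_j^\top G^{-1}\xi|}{1+q}
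\ge\sqrt{\frac2\pi}\,\E\frac{\sigma_\xi\,q}{(1+q)\nr{x_j}}.
\end{equation}

We next show that $q$ is of order $\sigma_j/\lambda$ with constant probability.
For $J=[k]\cup\{j\}$ we have $\Tr(\Sigma_{J^c})/N\ge\lambda/2$ and
$\op{\Sigma_{J^c}}\le\lambda/b\le\kappa\lambda/2$. By
Proposition~\ref{prop:geom}(i), $G\succeq cN\lambda I_N$ with probability at
least $2/3$.

Let $w$ be the projection of $z_j$ onto the orthogonal complement of
$\{x_i:i\le k,\ i\ne j\}$. Then $\nr w^2$ is a chi-square variable with at
least $3N/4$ degrees of freedom. Moreover
$w^\top Gw=\sum_{i>k,\,i\ne j}\sigma_i\inr{z_i,w}^2$ has conditional mean at
most $N\lambda\nr w^2$ given $w$. So each of the inequalities
\[
\nr w^2\ge cN,\qquad w^\top Gw\le12N\lambda\nr w^2,\qquad\nr{z_j}^2\le12N
\]
fails with probability at most $1/12$. With probability at least $1/3$, all
three hold together with $G\succeq cN\lambda I_N$. On that event, the
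Cauchy--Schwarz inequality and $\inr{z_j,w}=\nr w^2$ give
\[
\frac{c\,\sigma_j}\lambda\le\frac{\sigma_j\inr{z_j,w}^2}{w^\top Gw}\le q
\le\frac{C\sigma_j}\lambda .
\]
Restricting the expectations in \eqref{eq:coord} to this event yields
\[
\sqrt{\sigma_j}\;\E|\hat\beta_j-\beta^*_j|\ge
c\,\frac{\lambda\sqrt{\sigma_j}\,|\beta^*_j|+\sigma_\xi\sigma_j/\sqrt N}
{\sigma_j+\lambda}.
\]
For $j>k$ the denominator is at most $2\lambda$. For $j\le k$ it is at most
$(1+b)\sigma_j$, because the minimality of $k$ gives $\lambda<b\sigma_k$. By
Jensen's inequality,
\[
\E\err\ge\Big(\sum_j\sigma_j\big(\E|\hat\beta_j-\beta^*_j|\big)^2\Big)^{1/2}
\ge\frac{c\,r^*}b .
\]
This proves the theorem.\qed

\section{Proof of Theorem~\ref{th:dep}}\label{app:dep}

Take $J=[k]$ and enlarge $K$ so that $K\ge L^4$. Minkowski's inequality gives
$\E\nr{W^\top X_1}^4\le L^4\hs{\Sigma^{1/2}W}^4$. By Chebyshev's inequality,
\eqref{eq:hs} therefore still holds with probability at least $1-C/N$. The
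vectors $\X v/\nr{\Sigma^{1/2}v}$ are still regular, so the proof of
\eqref{eq:cov} is unchanged. The proof of Theorem~\ref{th:heavy} thus applies
once \eqref{eq:gram} is shown to hold with probability at least $1-\eta-1/N$.

For this we use a shortened form of the halving argument of Bartl and Mendelson
\cite{BM}, on which \cite{LS} also relies. We claim no new idea here.

\begin{Lemma}\label{lem:off}
Let $\Y$ have independent rows $Y_1,\dots,Y_N$ with
$\|\inr{Y_i,v}\|_{L_{32}}\le\nr v$ for all $v$. With probability at least
$1-1/N$, the off-diagonal part of $\Y\Y^\top$ has operator norm at most
$C\sqrt N\op\Y$, where $C$ is absolute.
\end{Lemma}

\begin{proof}
For $S\subset[N]$, let $\Y_S$ be $\Y$ with the rows outside $S$ set to zero.
Let $f(m,n)=f(n,m)$ be the maximum of $\op{\Y_S\Y_T^\top}$ over disjoint $S,T$
with $|S|\le m$ and $|T|\le n$. The off-diagonal part is four times the average
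of $\Y_S\Y_{S^c}^\top$ over all $S\subset[N]$, so it suffices to bound
$f(N,N)$.

For $m\in[N]$, put $\rho=\rho_m=m/(eN)$ and $s=2\rho^{-1/4}$. At most
$\rho^{-m}$ subsets of $[N]$ have at most $m$ elements. For each nonempty such
set $T$, fix a $\rho$-net of the unit sphere of $\R^T$ with at most
$(3/\rho)^m$ points. For $v$ in the net, call $i\notin T$ \emph{large} if
$|\inr{Y_i,\Y_T^\top v}|>s\nr{\Y_T^\top v}$. Given $\Y_T$, indices are large
independently, each with probability at most $s^{-32}$. Hence the probability
that some pair $(T,v)$ has more than $m/2$ large indices is at most
\[
\rho^{-m}\,(3/\rho)^m\,\rho^{-m}\,s^{-16m}\le\rho^m\le me^{-m}/N.
\]
These bounds sum over $m$ to at most $1/N$. Assume that none of these events
occurs.

Let $m'=\lfloor m/2\rfloor$. Passing to the net and separating the large
indices of $S$ from the others gives, for $n\le m$,
\[
f(m,n)\le(1-\rho_m)^{-1}\big(f(m',n)+s\sqrt m\,\op\Y\big).
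\]
Use this with $n=m$ and then, by symmetry of $f$, with $n=m'$:
\[
f(m,m)\le(1-\rho_m)^{-2}\big(f(m',m')+C(mN)^{1/4}\op\Y\big).
\]
Iterate from $m=N$ down to $f(0,0)=0$. Since $m$ is at least halved at each
step, the product of the factors $(1-\rho_m)^{-2}$ is bounded, and the terms
$(mN)^{1/4}$ sum to at most $C\sqrt N$.
\end{proof}

Since $\sigma_{k+1}\le\lambda/b$, the lemma applies to
$Y_i=P_{J^c}X_i/(L\sqrt{\lambda/b})$. Let $O$ be the off-diagonal part of
$\X_{J^c}\X_{J^c}^\top$. With probability at least $1-\eta-1/N$, the diagonal
entries of $\X_{J^c}\X_{J^c}^\top$ lie in $[N\lambda/2,3N\lambda/2]$ and
\[
\op O^2\le\frac{CL^2N\lambda}b\op{\X_{J^c}}^2
\le\frac{CL^2N\lambda}b\Big(\frac32N\lambda+\op O\Big).
\]
For $b$ large enough this forces $\op O\le N\lambda/4$. Then
$\X_{J^c}\X_{J^c}^\top\succeq(N\lambda/4)I_N$, which is \eqref{eq:gram}.\qed

\end{document}
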